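# Popularity or Brokerage Must Condense in Sparse Growing Networks with Chance Meetings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individuals who lie on the shortest paths between others hold *bridging capital*, measured by betweenness centrality. We show that the growth of a network can force this capital into few hands. Consider a network in which links are never removed, $t$ agents have $O(t)$ links and $o(t)$ components, and chance meetings keep creating short connections between uniformly random pairs. All other links are arbitrary. Suppose that popularity is dispersed, meaning that the degrees are uniformly integrable. We prove that for every $\varepsilon>0$ the top $\varepsilon t$ agents hold a share of the bridging capital that tends to one in probability, along a set of dates of logarithmic density one. There are no exceptional dates if the median distances at dates $t$ and $2t$ are asymptotically equal. The proof rests on a theorem about a single graph: when long shortest paths are spread over many low-degree agents, and the balls around their ends grow exponentially, a linear number of random shortcuts shortens them by a constant factor. We apply the result to the model of Alaa, Ahuja and van der Schaar, assuming that every type forms links and that some type is tolerant, explores and wants at least two links. In every such society either popularity is not dispersed or bridging capital condenses. The latter holds whenever structural opportunism is sufficiently weak.

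## 1 Introduction

A person who stands between others hears their news early and can choose what to pass on. Burt [2] identified this position as a source of social capital, and Freeman's betweenness centrality [3] is its standard measure. Unlike the number of one's followers, it depends on the whole network. A link between two strangers can change it.

Alaa, Ahuja and van der Schaar [1] asked how different forms of social capital emerge as a network evolves, and why they are held unequally. In their model agents are born, meet strangers or followees of followees, and link when it pays. They analyzed bonding and popularity capital, but regarded betweenness as intractable and studied it by simulation. Their explanations of inequality rest mainly on differences between groups in homophily, gregariousness, opportunism and size.

This paper shows that, for bridging capital, extreme inequality needs no such differences. It arises from growth together with a small amount of chance. The argument makes no use of the rule by which the remaining links are chosen, so it covers agents who link strategically with full knowledge of the network.

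### 1.1 Why growth conflicts with equal brokerage

Suppose that shortest paths run largely through ordinary agents, who have few links and a moderate load. Cut these paths into segments at such agents. The ends of the segments are then spread over the population, so chance meetings often join the end of one segment to the start of another. The number of ways to reassemble segments is exponential in the length of the path. We show that this is enough to reduce typical distances by a constant factor by the time the population has doubled.

A growing network cannot do this often. Doubling the population raises its median distance by at most a constant, so large reductions must be rare. At almost all dates, therefore, shortest paths must avoid ordinary agents.

### 1.2 Preview of the results

**1- The value of shortcuts.** Section 3 proves the constant-factor reduction for any graph with a well-spread family of long shortest paths through low-degree agents, provided that the balls around their ends grow exponentially (Theorem 1).

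**2- The emergence of an elite.** Section 4 treats sparse, nearly connected growing networks with chance meetings. If popularity is dispersed, the Gini coefficient of bridging capital tends to one along a set of dates of logarithmic density one (Theorem 2). If we assume only that distances diverge, an arbitrarily small fraction of the agents still holds a fixed share along such a set (Theorem 3).

**3- Homophily and opportunism.** Section 5 shows that the model of [1] belongs to this class when every type forms links and some type is tolerant, explores and wants two links. Its popularity is dispersed when opportunism is sufficiently weak. It is also dispersed when agents form at most two links and every type explores (Theorem 4).

### 1.3 Related works

Strategic models of brokerage typically fix the population. Goyal and Vega-Redondo [4] obtain a star, whereas Buskens and van de Rijt [5] find that the advantage largely disappears when everyone pursues it. Growth through strangers and friends of friends was modeled by Jackson and Rogers [6]. Banerjee, Bhamidi and Huang [7] proved that local search can make *degrees* condense in growing trees.

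For betweenness, Goh, Kahng and Kim [8] reported power laws in simulations of scale-free networks. The rigorous results for growing networks that we know of concern trees, where paths are unique [9]–[11]. With cycles, betweenness is not determined by local neighborhoods, an obstacle noted in [12]. Chepoi, Dragan and Vaxès [13] showed that Gromov-hyperbolic graphs have a core that intercepts much of the traffic. We assume neither hyperbolicity nor a local limit, and we do not need to know the typical distance.

Several tools are borrowed. Theorem 1 is in the spirit of the strict inequalities of van den Berg and Kesten [14], and its proof uses a weighted second moment in the manner of Lyons [15]. Lemma 1 adapts the block decomposition of Krivelevich, Reichman and Samotij [16] and a standard way of extracting expanders [17]. To our knowledge, the resampling of shortest paths in Theorem 1 and its use to force inequality are new.

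## 2 Model

### 2.1 Network model

A *growing network* is a random sequence $G^1\subseteq G^2\subseteq\cdots$, where $G^t$ has agent set $[t]=\{1,\dots,t\}$. Link directions are ignored when computing degrees and distances. We write $d_t$ for distance, which is infinite between components, and $B_t(u,j)$ for the ball of radius $j$ around $u$. The *median distance* $g_t$ is the least $g$ such that at least half of the $t^2$ ordered pairs satisfy $d_t(u,v)\le g$.

**Definition 1** *(Open network).* A growing network is *open* if the following hold for some integers $L,\lambda\ge1$.

- **(A1) Sparsity.** $G^t$ has at most $Lt$ links.
- **(A2) Few components.** Almost surely, $G^t$ has $o(t)$ components.
- **(A3) Chance meetings.** For each $\varepsilon\in(0,1]$ there is $\eta>0$ with the following property. For each $t$ one can define, possibly on an enlarged probability space, $\lceil\eta t\rceil$ independent uniform pairs $(x,y)\in[t]^2$ that are independent of $G^t$. With probability $1-O(t^{-2})$, all of them satisfy $d_{\lfloor(1+\varepsilon)t\rfloor}(x,y)\le\lambda$.

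For example, assume (A1), and let every newcomer link to at least one older agent. Suppose that, given the past, the first two choices of newcomer $s$ are $(x,y)$ with probability at least $\eta_0/s^2$, for all distinct $x,y<s$. Then the network is open with $\lambda=2$. Indeed, for $t<s\le2t$ these choices can be generated by using a fresh uniform pair from $[t]^2$ with probability $\eta_0/4$, and a residual law otherwise or when the pair is diagonal. Chernoff's bound gives (A3). No other link of the network is constrained.

### 2.2 The birth, meeting and linking processes

Our main application is the model of [1], which we now specify.

*Birth.* Agent $i$ is born at date $i$. Its type $\theta_i$ is drawn independently from a finite set, and type $k$ has probability $p_k>0$.

*Meeting.* At each date $s\ge\max(i,2)$, agent $i$ independently draws $\xi_{i,s}$ uniformly from $[0,1]$ and $U_{i,s}$ uniformly from $[s]\setminus\{i\}$. Suppose that $\xi_{i,s}\le\gamma_{\theta_i}$ and that, at date $s-1$, some followee of $i$ follows an agent other than $i$ whom $i$ does not follow. Then $i$ meets a uniformly chosen such agent. Otherwise it meets $U_{i,s}$. The parameter $\gamma_k$ is the *structural opportunism* of type $k$.

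*Linking.* An agent of type $k$ with $N^s$ followees of its own type and $N^d$ of other types has benefit $v_k(\alpha_k^sN^s+\alpha_k^dN^d)$. Here $\alpha^s_k\ge\alpha_k^d\ge0$, and $v_k$ is increasing and concave with $v_k(0)=0$. The agent follows a newly met agent exactly when the added benefit exceeds the cost $c>0$. As in [1], demand saturates, so each agent forms at most $L$ links for some constant $L$.

We call this process a *society*.

### 2.3 Measures of social capital

Let $\sigma_{uv}$ count the shortest paths from $u$ to $v$ in $G^t$, and let $\sigma_{uv}(x)$ count those with $x$ as an interior agent. The *bridging capital* of $x$ is

$$b_t(x)=\sum_{u\ne v,\ d_t(u,v)<\infty}\frac{\sigma_{uv}(x)}{\sigma_{uv}} .$$

Our proofs apply equally to any other rule, determined by $G^t$, for splitting each pair's unit among its shortest paths. The share held by the top $\varepsilon t$ agents is

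$$\beta_t(\varepsilon)=\max_{|A|\le\varepsilon t}\frac{\sum_{x\in A}b_t(x)}{\sum_{x\in[t]} b_t(x)} .$$

**Definition 2** *(Dispersed popularity).* Popularity is *dispersed* if

$$\lim_{\varepsilon\downarrow0}\ \limsup_{t\to\infty}\ \frac1t\,\mathbb E\max_{|A|\le\varepsilon t}\sum_{x\in A}\deg_t(x)=0 .$$

Under (A1), this is uniform integrability of the degree of a uniformly chosen agent. It allows power-law degrees with any exponent above two. Otherwise we say that popularity *condenses*.

A set of dates $\mathcal T$ has *logarithmic density one* if $\sum_{t\in\mathcal T,\,t\le T}1/t\sim\log T$.

## 3 Bridging capital and the value of shortcuts

Fix integers $\lambda\ge1$, $K\ge2$ and $R\ge1$, and a graph $G$ on $n$ agents with distance $d$. A *marked path* is a shortest path of length at most $R$, from some $u$ to some $v$, together with $M=\lceil R/K\rceil$ vertex-disjoint subpaths called *gates*. Each gate has $\lambda+1$ links, and every agent $x$ in a gate must satisfy

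$$\deg(x)\le K,\qquad |B(u,d(u,x))|\ge e^{R/K},\qquad |B(v,d(v,x))|\ge e^{R/K}.\tag{1}$$

**Theorem 1** *(Evenly spread brokerage is unstable).* For all $\lambda$ and $K$ there are $\rho>0$ and $R_0$ such that the following holds for $R\ge R_0$ and every $G$. Let $Q$ be a probability law on marked paths such that, for all $u,v,x$,

$$Q(\text{the ends are }(u,v))\le K/n^2,\qquad Q(x\text{ lies in a gate})\le KR/n.\tag{2}$$

Join each ordered pair of agents by a new path of length $\lambda$, independently with probability at least $3/(Kn)$, and let $d'$ be the new distance. Then the ends of an independent sample from $Q$ satisfy

$$d'(u,v)\le d(u,v)-\rho R$$

with probability at least $1/2$.

*Proof.* See Appendix A. ∎

Condition (2) says that no pair, and no agent in a gate, is used much more than average. The rest of the path is unrestricted and may run through hubs of any degree.

The shortcuts almost never bypass a particular gate. The shorter route is instead assembled from segments of *other* shortest paths.

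## 4 Bridging capital and the emergence of an elite

We first show that an open network can rarely afford the reduction in Theorem 1.

**Lemma 1** *(Expansion).* In an open network, for every $\varepsilon>0$ there is a constant $C$ such that, almost surely, for all large $t$:

(a) any two sets of at least $\varepsilon t$ agents are within distance $C$ of each other;

(b) all but $\varepsilon t$ agents $u$ satisfy $|B_t(u,j)|\ge\min\{2^{\lfloor j/C\rfloor},\,t/C\}$ for all $j\ge0$;

(c) all but $\varepsilon t^2$ ordered pairs satisfy $|d_t(u,v)-g_t|\le C$.

There is also a constant $C_0$ such that, almost surely, for all large $t$:

(d) $g_t\le C_0\log t$, and $g_{t'}\le g_t+C_0$ whenever $t\le t'\le2t$.

*Proof.* See Appendix B. ∎

Call a deterministic infinite set of dates $\mathcal T$ *steady* if $(1-g_{2t}/g_t)_+\to0$ in probability as $t\to\infty$ in $\mathcal T$.

**Lemma 2** *(Almost all dates are steady).* An open network in which $g_t\to\infty$ in probability has a steady set of logarithmic density one.

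*Proof.* See Appendix B. ∎

The following is our main result.

**Theorem 2** *(Condensation of bridging capital).* In an open network with dispersed popularity, there is a deterministic set $\mathcal T$ of logarithmic density one such that, for every $\varepsilon>0$,

$$\beta_t(\varepsilon)\to1\quad\text{in probability as }t\to\infty\text{ in }\mathcal T .$$

The conclusion holds along every steady set. In particular, it holds along all dates if $g_{2t}/g_t\to1$ in probability.

*Proof.* See Appendix C. ∎

Along $\mathcal T$, the Gini coefficient of bridging capital therefore tends to one, and a uniformly chosen agent holds a vanishing fraction of the average. Within the hypotheses of the theorem, no linking strategy and no policy for adding links can prevent this.

The condition for all dates follows from first-order distance asymptotics when these are known. For instance, in finite-variance preferential attachment with at least two links per newcomer, the typical distance is asymptotic to a constant times $\log t$ [18].

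A weaker conclusion survives when popularity condenses.

**Theorem 3** *(An elite holds a fixed share).* In an open network with $g_t\to\infty$ in probability, for every steady set $\mathcal T$ and every $\varepsilon>0$,

$$\mathbb P\Big(\beta_t(\varepsilon)\ge\frac1{\lambda+2}-\varepsilon\Big)\to1\quad\text{as }t\to\infty\text{ in }\mathcal T .$$

*Proof.* See Appendix C. ∎

Three examples show the role of the hypotheses in Theorem 2.

- *Growth.* Sparsity and short distances alone do not create inequality. In a vertex-transitive expander, all agents have the same betweenness.
- *Chance meetings.* A growing path satisfies every hypothesis except (A3). It has $b_t(x)=2(x-1)(t-x)$, so $\beta_t(\varepsilon)\le3\varepsilon/2+o(1)$.
- *Dispersed popularity.* Let agent $3j$ link to agent 1 and to two random older agents. Let agent $3j+1$ link to agent 1, and agent $3j+2$ to agent $3j+1$. This network is open and has diameter at most four, so its total bridging capital is at most $3t^2$. With high probability a positive fraction of the agents $3j+2$ are leaves, and each gives its neighbor capital at least $2(t-2)$. Thus $\beta_t(\varepsilon)$ stays away from one for small $\varepsilon$.

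## 5 Homophily, opportunism and inequality

We return to the societies of Section 2.2 and make one assumption.

**(S)** Every type $k$ satisfies $v_k(\alpha_k^s)>c$. At least one type $k$ also satisfies

$$\gamma_k<1,\qquad v_k(\alpha_k^d)>c,\qquad v_k(2\alpha_k^s)-v_k(\alpha_k^s)>c .$$

In words, everyone wants at least one link, and some type explores, accepts an outsider and wants at least two links. That type may be arbitrarily rare. Exploration and tolerance are the conditions under which [1] studies connected societies.

**Theorem 4** *(Societies are open).* Every society satisfying (S) is open with $\lambda=3$. Its popularity is dispersed in each of the following cases:

(i) $\max_k\gamma_k\le\gamma_0$, where $\gamma_0>0$ depends only on $L$ and $\min_kp_k$;

(ii) each agent forms at most two links, and $\max_k\gamma_k<1$.

*Proof.* See Appendix D. ∎

**Corollary 1** *(Popularity or brokerage condenses).* In every society satisfying (S), either popularity condenses, or $\beta_t(\varepsilon)\to1$ in probability for every $\varepsilon>0$ along a set of dates of logarithmic density one. The second alternative holds in cases (i) and (ii).

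*Proof.* Combine Theorems 2 and 4. ∎

This affects how the group averages simulated in [1] should be read. Each type makes up a positive fraction of the population. Under the second alternative, a typical member of *every* type therefore holds a vanishing fraction of the network's average bridging capital. A group with a high average owes it to a vanishing fraction of its members.

## 6 Conclusions

In a sparse, nearly connected network that grows with chance meetings, popularity and brokerage cannot both remain dispersed. If popularity does, then at almost all dates on a logarithmic scale an arbitrarily small elite holds almost all the bridging capital. The reason is that evenly spread brokerage would let chance meetings shorten distances faster than a growing network can sustain.

The theorems do not identify the members of the elite or give a rate of condensation. We have not excluded exceptional dates for the societies of [1], and we have proved that their popularity is dispersed only in the two cases of Theorem 4.

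## Appendix A: Proof of Theorem 1

Let $\rho\le1/(4K)$ be a small constant, chosen in Step 3. Put $r=\lceil\rho R\rceil$ and $p=1/(Kn)$. We take $R$ large, so that $3\le r\le2\rho R$. All $o(1)$ terms refer to $R\to\infty$ and are uniform in $G$ and $Q$. By (1), $n\ge e^{R/K}$.

By monotonicity, we may assume that the shortcuts form three independent families, each containing every ordered pair independently with probability $p$.

**Step 1: Cutting a path.** Draw a marked path from $Q$, and a uniform set $I$ of $r$ of its gates. The number of choices is

$$\binom Mr\ge(2K\rho)^{-r}.\tag{3}$$

Let the $i$th chosen gate run from $a_i$ to $z_i$. For $1\le i<r$, define the *segment* $f_i=(z_i,a_{i+1})$ and its length $k_i=d(f_i)$. Also put

$$S=B(u,d(u,a_1)),\qquad S'=B(v,d(v,z_r)).$$

Let $\mu$ be the average of the laws of $f_1,\dots,f_{r-1}$. By (2), a given agent lies in a chosen gate with probability at most $(KR/n)(r/M)\le K^2r/n$. Hence both marginals of $\mu$ have atoms at most $2K^2/n$.

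For $f$ in the support of $\mu$, define

$$\mathcal C(f)=\{f':d(f')=d(f),\ \mu(f')\le\mu(f)\},\qquad w(f)=\mu(\mathcal C(f)),$$

and let $\nu_f$ be $\mu$ conditioned on $\mathcal C(f)$. Thus $\nu_f$ has atoms at most $\mu(f)/w(f)$, and its marginals have atoms at most $2K^2/(nw(f))$.

**Step 2: Most cuts are good.** Put $C_1=8K^{\lambda+4}$. Call $I$ *good* for the marked path if

$$\prod_{i<r}w(f_i)\ge(\rho e^{-11})^r,\qquad X:=\frac{\prod_{i<r}\mu(f_i)}{|S||S'|}\le\Big(\frac{C_1\rho}{n}\Big)^r.\tag{4}$$

Consider the first inequality. For every $k$ and $s$,

$$\mu\{f:d(f)=k,\ w(f)\le s\}\le s,$$

because this set is contained in $\mathcal C(f)$ for a member $f$ of largest mass. Let $\phi(k)=\rho e^{-\rho k}$, so that $\sum_{k\ge1}\phi(k)\le1$. Summing over $k$ gives $\mu\{w(f)\le s\phi(d(f))\}\le s$, and so

$$\mathbb E_\mu\log_+\frac{\phi(d(f))}{w(f)}\le1.$$

By Markov's inequality, $\sum_{i<r}\log_+(\phi(k_i)/w(f_i))\le10r$ with probability at least $0.9$. Since $\rho\sum_i k_i\le\rho R\le r$, this implies the first inequality.

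For the second, define

$$\alpha(x)=\sum_{u:\,d(u,x)\le R}\frac1{|B(u,d(u,x))|}.$$

For fixed $u$, each sphere contributes at most one to $\sum_x\alpha(x)$. Hence $\sum_x\alpha(x)\le n(R+1)$. Let $\Omega$ be the event that every agent in a gate has $\alpha\le R^3$. By (2), $\mathbb P(\Omega^c)\le K(R+1)/R^2=o(1)$.

By (2) and (3), any value of the tuple $(u,v,a_1,z_1,\dots,a_r,z_r)$ has probability at most $Kn^{-2}(2K\rho)^r$. We sum $X$ over the tuples that can occur on $\Omega$.

- The sums over $u$ and $v$ contribute $\alpha(a_1)\alpha(z_r)\le R^6$.
- There are at most $n$ choices of $a_1$.
- Given $a_i$, the degree bound leaves at most $K^{\lambda+1}$ choices of $z_i$.
- Given $z_i$, the sum of $\mu(z_i,a_{i+1})$ over $a_{i+1}$ is at most $2K^2/n$.

For large $R$ we obtain

$$\mathbb E[X\mathbf 1_\Omega]\le Kn^{-2}(2K\rho)^rR^6\,n\,K^{(\lambda+1)r}\Big(\frac{2K^2}n\Big)^{r-1}\le\frac1{10}\Big(\frac{C_1\rho}n\Big)^r .$$

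So $I$ is good with probability at least $0.8-o(1)$. It follows that, with $Q$-probability at least $3/4$, at least one tenth of the choices of $I$ are good. Fix such a marked path. It suffices to prove that $d'(u,v)\le d(u,v)-r$ with probability $1-o(1)$.

**Step 3: Resampling the segments.** Choose $I$ uniformly among the good sets. Given $I$, draw $r+1$ independent *pieces*:

- piece $0$ is a uniform $x_1\in S$;
- piece $i$, for $1\le i<r$, is $(y_i,x_{i+1})\sim\nu_{f_i}$;
- piece $r$ is a uniform $y_r\in S'$.

The resulting *route* is $\Pi=(e_1,\dots,e_r)$, where $e_i=(x_i,y_i)$. Call it *available* if $e_1$ belongs to the first family of shortcuts, $e_r$ to the third, and all other $e_i$ to the second. An available route gives

$$d'(u,v)\le d(u,a_1)+r\lambda+\sum_{i<r}k_i+d(z_r,v)=d(u,v)-r .$$

Put $\kappa_i=2K^2/w(f_i)\ge1$, and define

$$H=(2K^2e^{11}/\rho)^r,\qquad h=He^{-R/K}.$$

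By (4), every product of distinct $\kappa_i$ is at most $H$. Given $I$, each coordinate of piece $i\in[r-1]$ has atoms at most $\kappa_i/n$. Every coordinate of every piece has atoms at most $h$.

Since $\rho\log(1/\rho)\to0$ as $\rho\to0$, we can fix $\rho$ so small that

$$(2K)^rH^3\le e^{R/(2K)},\qquad 2K^2C_1e^{11}\rho\le\tfrac12 .\tag{5}$$

Call $\Pi$ *proper* if the $x_i$ are distinct and the $y_i$ are distinct. Different $x_i$ lie in different pieces, as do different $y_i$. Thus $\Pi$ is proper with probability at least $1-r^2h=1-o(1)$.

**Step 4: The second moment.** Define

$$Z=p^{-r}\,\mathbb P(\Pi\text{ is proper and available}\mid\text{shortcuts}).$$

Then $\mathbb EZ=1-o(1)$. Let $(I',\Pi')$ be an independent copy of $(I,\Pi)$. Let $J$ be the set of indices $i$ for which $\Pi$ also uses $e_i'$, in the same family. Then

$$\mathbb EZ^2=\mathbb E\big[(Kn)^{|J|};\ \Pi,\Pi'\text{ proper}\big].$$

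The event $J=\emptyset$ contributes at most one. We show that each remaining case contributes $o(1)$. Note that if $\Pi$ is proper and $i\in J$, either coordinate of $e_i'$ determines the other.

*Case 1: $J$ is a nonempty proper subset of $[r]$.* Fix its value $J_0$ and an index $m\notin J_0$, and condition on $\Pi$ and $I'$. Reveal the pieces of $\Pi'$ in the order $0,1,\dots,m-1$, and then $r,r-1,\dots,m$.

For $i\in J_0$ with $i<m$, the value $y'_i$ in piece $i$ is forced by what has already been revealed. For $i\in J_0$ with $i>m$, the value $x_i'$ in piece $i-1$ is forced. These are distinct pieces with indices in $[r-1]$, so together they cost at most $Hn^{-|J_0|}$.

One further piece is constrained. If $i=\min J_0<m$, piece $i-1$ has not been counted, and $x_i'$ must be one of $x_1,\dots,x_r$. Otherwise $i=\max J_0>m$, piece $i$ has not been counted, and $y_i'$ must be one of $y_1,\dots,y_r$. This costs at most $rh$.

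Summing over $J_0$, the contribution is at most $(2K)^rrhH=o(1)$, by (5).

*Case 2: $J=[r]$ and $\Pi'\ne\Pi$.* The three families force $e_1'=e_1$ and $e_r'=e_r$, and the other shortcuts are permuted nontrivially. Hence there are $i,j,l\in[r-1]$ with $j\ne l$ and

$$(y_i',x_{i+1}')=(y_j,x_{l+1}).$$

Condition on $I$ and $I'$. The two agents on the right come from different pieces of $\Pi$, so this equality has probability at most $H/n^2$.

Given $\Pi$ and piece $i$ of $\Pi'$, reveal the other $r-2$ middle pieces of $\Pi'$ outward from $i$. Each has one forced coordinate, at a total cost of at most $Hn^{-(r-2)}$. Finally, $x_1'=x_1$ costs at most $h$.

The contribution is at most $K^rr^3hH^2=o(1)$, again by (5).

*Case 3: $\Pi'=\Pi$.* Then $I'$ has the same segment lengths as $I$. These lengths and the first gate determine $I'$, so it has at most $M$ possible values. By (3), their total probability is at most $10M(2K\rho)^r$.

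Given a good $I'$, the inequalities (4) show that every route has probability at most

$$\frac{X}{\prod_{i<r} w(f_i)}\le\Big(\frac{C_1e^{11}}n\Big)^r .$$

The contribution is at most $10M(2K^2C_1e^{11}\rho)^r\le10M2^{-r}=o(1)$.

Thus $\mathbb EZ^2\le1+o(1)$. By Cauchy–Schwarz, $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2=1-o(1)$, so an available route exists with probability $1-o(1)$. ∎

## Appendix B: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $\delta=\min(\varepsilon/3,1/5)$ and $s=\lfloor(1-\delta)t\rfloor$. The vertices of any finite connected graph can be listed so that consecutive vertices are within distance three [19]. List each component of $G^s$ in this way, and cut the list into blocks of $\ell$ agents, discarding the remainder. By (A2), for any fixed $\ell$, the $N$ blocks almost surely cover at least $(1-2\delta)t$ agents for all large $t$.

Apply (A3) at date $s$ with parameter $\delta$. Call two blocks adjacent if one of the random pairs joins them. When the blocks cover $(1-2\delta)t$ agents, each random pair joins two given disjoint families of at least $\delta N$ blocks with probability at least $\delta^2/4$. The probability that some two such families are not joined is at most

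$$4^{t/\ell}\exp(-\eta s\delta^2/4).$$

This is exponentially small if $\ell$ is a large constant. We may therefore assume that all such families are joined, and that agents in equal or adjacent blocks are within distance $6\ell+\lambda$ in $G^t$. The failure probabilities are summable, so by Borel–Cantelli the conclusions below hold almost surely for all large $t$.

*(a)* A set of $\varepsilon t$ agents meets at least $\delta N$ blocks. Two such families of blocks either intersect or are joined.

*(b)* Write $\partial F$ for the blocks outside a family $F$ that are adjacent to it. Choose a maximal family $F$, possibly empty, with $|F|\le2\delta N$ and $|\partial F|\le|F|$.

If $|F|\ge\delta N$, then fewer than $\delta N$ blocks lie outside $F\cup\partial F$. This gives $N<5\delta N$, which is impossible. So $|F|<\delta N$.

By maximality, every nonempty $F'$ disjoint from $F$ with $|F'|\le\delta N$ has $|\partial F'\setminus F|>|F'|$. Thus balls in the block graph with $F$ removed double in size until they exceed $\delta N$. This proves (b) for all agents in blocks outside $F$. At most $3\delta t\le\varepsilon t$ agents are excluded.

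*First part of (d).* By (b), at least $3t/4$ agents have a ball of radius $O(\log t)$ containing a fixed positive fraction of $[t]$. By (a), any two of these balls are within bounded distance. Hence $g_t=O(\log t)$.

*(c)* In any set of $2\varepsilon t^2$ ordered pairs, at least $\varepsilon t$ first coordinates have at least $\varepsilon t$ partners each. Applying (a) twice, any two such sets contain pairs $(u,v)$ and $(u',v')$ with $d_t(u,u')\le C$ and $d_t(v,v')\le C$.

Compare $\{d_t\le g_t\}$ with $\{d_t>g_t+2C\}$, and $\{d_t\ge g_t\}$ with $\{d_t<g_t-2C\}$. For $\varepsilon\le1/4$, the second set in each comparison must have fewer than $2\varepsilon t^2$ pairs. Rescaling $\varepsilon$ gives (c).

*Second part of (d).* At a date $t'\in[t,2t]$, at least $t^2/2\ge t'^2/8$ pairs are within distance $g_t$. Apply (c) at date $t'$ with $\varepsilon=1/10$. ∎

**Proof of Lemma 2.** Put $Y_j=g_{2^j}-g_{2^{j+2}}+2C_0$. By Lemma 1(d), almost surely, for all large $j$,

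$$Y_j\ge0,\qquad g_t-g_{2t}\le Y_j\quad\text{for }2^j\le t<2^{j+1}.$$

The sum of the $Y_j$ telescopes, and its partial sum up to $N$ is at most $2C_0N+O(1)$. Hence, for each $s>0$, almost surely,

$$\limsup_{T\to\infty}\frac1{\log T}\sum_{t\le T}\frac{\mathbf 1\{g_t-g_{2t}\ge s\}}t\le\frac{3C_0}s .$$

By the reverse Fatou lemma, the same bound holds with probabilities in place of indicators.

Let $a_t=\mathbb E(1-g_{2t}/g_t)_+$, where the integrand is taken to be one if $g_t\in\{0,\infty\}$. For any $\varepsilon,s>0$,

$$a_t\le\varepsilon+\mathbb P(g_t\le s/\varepsilon\text{ or }g_t=\infty)+\mathbb P(g_t-g_{2t}\ge s).$$

The middle term tends to zero. Letting $s\to\infty$ and $\varepsilon\to0$ shows that the logarithmic average of $a_t$ tends to zero. By the usual diagonal argument, $a_t\to0$ along a set of logarithmic density one. ∎

## Appendix C: Proofs of Theorems 2 and 3

Assume for now that $g_t\to\infty$ in probability, and write $g=g_t$. In this appendix, $o(\cdot)$ terms involving the network hold in probability. By Lemma 1(c), the total bridging capital satisfies

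$$W_t:=\sum_xb_t(x)\ge(1-o(1))\,gt^2.\tag{6}$$

Call $x$ *central* if $|B_t(x,2g)|>t/2$. By Lemma 1(c), all but $o(t)$ agents are central. Any two central agents are within distance $4g$, so a shortest path contains at most $4g+1\le5g$ of them. Central agents therefore hold at most $5gt^2$ bridging capital.

Call $x$ *$K$-ordinary* if it is central, $\deg_t(x)\le K$ and $b_t(x)\le Kgt$. Let $E_t(K)$ be the set of all other agents. Then

$$|E_t(K)|\le\frac{2L+5}K\,t+o(t).\tag{7}$$

A *run* of a path is a set of $\lambda+2$ consecutive interior agents, all $K$-ordinary. Runs may overlap. Let $N_t(K)$ be the sum, over ordered connected pairs, of the mean number of runs on a uniformly chosen shortest path between them.

**Lemma 3.** For every fixed $K$, $N_t(K)=o(gt^2)$ along every steady set.

*Proof.* Otherwise there is $\delta>0$ such that $N_t(K)\ge\delta gt^2$ with probability at least $\delta$, for infinitely many dates in the steady set. Condition on such a $G^t$ in which $g$ is large and the conclusions of Lemma 1 used below hold. This loses only $o(1)$ probability.

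Choose a uniform ordered pair and a uniform shortest path between them, counting no runs if they are disconnected. The number of runs is at most $5g$ and has mean at least $\delta g$. It is therefore at least $\delta g/2$ with probability at least $\delta/10$.

Discard the pairs at distance greater than $2g$. Also discard those with an end that is exceptional in Lemma 1(b) for $\varepsilon=\delta/50$. An event of probability at least $\delta/20$ remains. Let $Q$ be the law conditioned on it.

On each remaining path, at least $\delta g/4$ runs lie farther than $\delta g/8$ from both ends. Among them are at least $\delta g/(4(\lambda+2))$ disjoint runs. Put $R=2g$, and mark $\lceil R/K'\rceil$ of these runs as gates, where $K'\ge K$ is a large constant.

Lemma 1(b) and the bound $g\le C_0\log t$ give (1) with $K'$ in place of $K$. Condition (2) also holds for large $K'$, because

$$Q(\text{the ends are }(u,v))\le\frac{20}{\delta t^2},\qquad Q(x\text{ lies in a gate})\le\frac{20Kg}{\delta t}.$$

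Now apply (A3) with $\varepsilon=1$. Extend its pairs to an infinite independent sequence, and keep an independent Poisson$(\eta t/2)$ number of them. Each ordered pair is then kept independently with probability $1-e^{-\eta/(2t)}$, which is at least $3/(K't)$ for large $K'$. With probability $1-o(1)$, every kept pair is within distance $\lambda$ in $G^{2t}$. On that event $d_{2t}\le d'$ on $[t]^2$, where $d'$ is the distance in Theorem 1.

By Theorem 1, the expected $Q$-mass of paths with $d'(u,v)\le d_t(u,v)-2\rho g$ is at least $1/2$. So this mass is at least $1/4$ with conditional probability at least $1/3$. It then accounts for at least $\delta t^2/80$ pairs.

By Lemma 1(c) at date $t$, at least $\delta t^2/100$ of these pairs satisfy $d_{2t}\le(1-2\rho)g+O(1)$. By Lemma 1(c) at date $2t$, it follows that $g_{2t}\le(1-\rho)g_t$. This occurs with probability at least $\delta/3-o(1)$, which contradicts steadiness. ∎

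**Proof of Theorem 3.** A path with $m$ interior agents has at least $m-\lambda-1$ windows of $\lambda+2$ consecutive interior agents. Each window is a run or contains an agent of $E_t(K)$, and each agent lies in at most $\lambda+2$ windows. Summing over paths gives

$$W_t-(\lambda+1)t^2\le N_t(K)+(\lambda+2)\sum_{x\in E_t(K)}b_t(x).$$

Choose $K$ with $(2L+5)/K<\varepsilon$, and apply (6), (7) and Lemma 3. ∎

**Proof of Theorem 2.** Dispersed popularity, Markov's inequality and induction on $j$ give the following fact. For each $j$ and $\zeta>0$ there is $\zeta'>0$ such that, with probability at least $1-\zeta-o(1)$, every set of at most $\zeta't$ agents has at most $\zeta t$ agents within distance $j$ of it.

Apply this to the at most $2Lt/K$ agents of degree greater than $K$. For large $K$, with probability at least $1-\zeta-o(1)$, at most $\zeta t^2+K^{j+1}t$ pairs are within distance $j$. Hence $g_t\to\infty$ in probability, and Lemma 2 supplies a steady set of logarithmic density one.

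Fix any steady set and any $\zeta\le\varepsilon$. Let $E^+$ be the set of agents within distance $\lambda+1$ of $E_t(K)$. By (7), for large $K$ we have $|E^+|\le\zeta t$ with probability at least $1-\zeta-o(1)$.

An interior agent of a shortest path that lies outside $E^+$ begins a run, unless it is among the last $\lambda+1$ interior agents. Therefore, by Lemma 3 and (6),

$$\sum_{x\notin E^+}b_t(x)\le N_t(K)+(\lambda+1)t^2=o(W_t).$$

Since $\zeta$ is arbitrary, $\beta_t(\varepsilon)\to1$ in probability. ∎

## Appendix D: Proof of Theorem 4

Condition (A1) is immediate. Put $q=\min_kp_k/2$. Almost surely there is $s_0\ge2$, depending on the type sequence, such that every type has at least $qs+L+1$ members in $[s]$ for all $s\ge s_0$. Let $\varphi(i)$ be the first followee of $i$. An agent without followees always meets $U_{i,s}$, so $\varphi(i)$ depends only on the types and on $i$'s own draws.

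**Few components.** Condition on the types. An agent $i\ge s_0$ without followees links at each date with probability at least $q$. By Borel–Cantelli, all but finitely many agents $i$ link within $\log^2i$ dates. Moreover,

$$\mathbb P(\varphi(i)>i)\le\sum_{j\ge1}(1-q)^j\frac j{i-1}=O(1/i).$$

Thus $\sum_i\mathbf 1\{\varphi(i)>i\}/i$ converges almost surely. By Kronecker's lemma, only $o(t)$ agents $i\le t$ have $\varphi(i)>i$. The oldest agent of a component either has no followee yet or has $\varphi(i)>i$. This proves (A2).

**Chance meetings.** Here we do not condition on the types. Let $k$ be the distinguished type in (S), and put $m=\lfloor\varepsilon t/3\rfloor$.

Call $a\in(t,t+m]$ an *envoy* if $\theta_a=k$ and $U_{a,a}\le t$. Call $a'\in(t+m,t+2m]$ a *contact* of $a$ if

$$\theta_{a'}=k,\qquad U_{a',a'}\le t,\qquad \xi_{a',a'+1}>\gamma_k,\qquad U_{a',a'+1}=a .$$

By (S), both agents link at birth, to $x=U_{a,a}$ and $y=U_{a',a'}$ respectively. At the next date $a'$ links to $a$, because concavity makes the added benefit at least $v_k(2\alpha_k^s)-v_k(\alpha_k^s)>c$. Hence $x$ and $y$ are within distance three by date $\lfloor(1+\varepsilon)t\rfloor$, for large $t$.

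Each $a$ is an envoy with probability at least $p_k/2$. Each $a'$ is a contact of a given $a$ with probability at least $p_k(1-\gamma_k)/(4t)$, independently over $a'$. So the expected number of envoys with a contact is at least a constant times $t$. Changing one agent's type and draws changes this number by at most one. By the bounded differences inequality, it exceeds $\eta t$ with exponentially high probability, for some $\eta>0$.

Match each such envoy with its first contact. Given the matching and $G^t$, the pairs $(x,y)$ are independent and uniform on $[t]^2$. Padding with fresh pairs if there are too few proves (A3) with $\lambda=3$.

**Dispersed popularity.** Condition on the types again, and put $\gamma=\max_k\gamma_k<1$. Constants below do not depend on the type sequence, although the $o(1)$ terms may.

Call a date $s$ a *success* for $i$ if $\xi_{i,s}>\gamma$, and $U_{i,s}$ has $i$'s type and was not drawn at an earlier success. For $i\ge s_0$, each date up to the $L$th success is a success with conditional probability at least $(1-\gamma)q$. After $L$ successes the agent forms no more links. Either it has $L$ followees, or it has declined an agent of its own type and will decline everyone from then on.

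Let $T_i$ be the number of dates up to the $L$th success. Let $D_i$ count those dates with $\xi_{i,s}\le\gamma$, and let $S_i$ be the set of agents $U_{i,s}$ drawn at these $T_i$ dates. We call the members of $S_i$ the *candidates* of $i$.

The tuples $(T_i,D_i,S_i,\varphi(i))$ are independent over $i$. For $i\ge s_0$, the $T_i$ have uniform exponential tails, and

$$\mathbb P(x\in S_i)\le C/i,\qquad\mathbb P(S_i\text{ contains an agent younger than }i)\le C/i.\tag{8}$$

*Few short walks reach a small set.* Let $I_x$ count the agents $i\in[s_0,t]$ with $x\in S_i$. By (8), $\mathbb E|S_i\cap S_j|\le C'/j$ for $s_0\le i<j$. Hence $\mathbb E\sum_{x\le t}I_x^2=O(t)$.

By Cauchy–Schwarz, for any random $A\subseteq[t]$, the expected number of agents in $[t]$ with a candidate in $A$ is at most $s_0+C\sqrt{t\,\mathbb E|A|}$. A *candidate walk* moves from an agent to one of its candidates at each step, staying within $[t]$. Iterating the last bound, if $\mathbb E|A|\le\varepsilon t$ with $\varepsilon\le1$, then

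$$\mathbb E\,\#\{i:\text{a candidate walk of at most }m\text{ steps leads from }i\text{ to }A\}\le\big(C_m\varepsilon^{2^{-m}}+o(1)\big)t.\tag{9}$$

*Few links need a long walk.* A link made through a uniform draw goes to a candidate. Any other link $i\to x$ closes a triangle over two earlier links $i\to j$ and $j\to x$. Expanding recursively represents every link by a candidate walk $i=i_0,i_1,\dots,i_n=x$. Call the link *long* if $n>m$.

Each interior position of the walk is the junction of exactly one closure, which starts at an earlier position. The closures that start at position $l$ are distinct links of agent $i_l$, so there are at most $D_{i_l}$ of them. Counting the junctions $1,\dots,m$, a long link therefore gives

$$D_{i_0}+\dots+D_{i_{m-1}}\ge m.\tag{10}$$

If $i_0,\dots,i_{m-1}$ repeat an agent, one of them has a younger candidate. The agents who are older than $s_0$ or have a younger candidate form a set of expected size $O(\log t)$, by (8). By (9), only $o(t)$ starting agents, in expectation, reach this set within $m$ steps. We may therefore restrict attention to distinct agents $i_0,\dots,i_{m-1}\ge s_0$.

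In case (i), take $\gamma\le1/2$, so that $\mathbb ET_i\le2L/q$, and put $z=8L/q$. Given the past, the number of dates with $\xi_{i,s}\le\gamma$ before the next success is at least $j$ with probability at most $(2\gamma/q)^j$. For small $\gamma$ this gives

$$\mathbb Ez^{2D_i}\le(1-2\gamma z^2/q)^{-L},$$

which tends to one as $\gamma\to0$. By Cauchy–Schwarz, there is $\gamma_0>0$, depending only on $L$ and $q$, such that $\mathbb E[T_iz^{D_i}]\le z/2$ whenever $\gamma\le\gamma_0$. By independence, the expected number of the remaining walks from a given agent that satisfy (10) is at most $z^{-m}(z/2)^m=2^{-m}$.

In case (ii), take $L=2$. An agent that closes a triangle does so through its first followee. A long link from $i$ therefore forces $D\ge1$ at each of $i,\varphi(i),\dots,\varphi^{m-1}(i)$. Since $\mathbb P(D_i=0)\ge(1-\gamma)^2q^2$, this happens along distinct agents born from date $s_0$ on with probability at most $(1-(1-\gamma)^2q^2)^m$.

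In both cases, then, there is $\chi<1$ such that the expected number of agents with a long link is at most $(\chi^m+o(1))t$. Let $A$ be the set of $\lfloor\varepsilon t\rfloor$ agents of largest degree. Each link into $A$ is long or starts at an agent counted in (9). Hence

$$\frac1t\,\mathbb E\sum_{x\in A}\deg_t(x)\le L\big(\varepsilon+\chi^m+C_m\varepsilon^{2^{-m}}\big)+o(1).$$

The left side is at most $2L$, so the reverse Fatou lemma removes the conditioning on types. Letting $t\to\infty$, then $\varepsilon\to0$, and then $m\to\infty$ shows that popularity is dispersed. ∎
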